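# Instance-Optimal PAC Reinforcement Learning with Certificates for Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probably approximately correct (PAC) reinforcement learning asks for an $\epsilon$-optimal policy, with probability $1-\delta$, from as few episodes as possible. Algorithms that are nearly instance-optimal at every confidence level are known for deterministic Markov decision processes (MDPs). We show that none exists for stochastic MDPs. We then show that the obstruction disappears if the agent must also return a *certificate*: a value function that satisfies the Bellman inequalities and exceeds the return of its policy by at most $\epsilon$. For this problem we determine the sample complexity of every tabular episodic MDP with unknown transitions and arbitrary rewards in $[0,1]$. It is the value of a convex minimum-flow program. With $S$ states, $A$ actions and horizon $H$, a polynomial-time algorithm matches our lower bound up to a factor $O(1+\log^2(SAH/\epsilon)/\log(1/\delta))$ and a lower-order term in $1/\epsilon$. The leading term loses no power of $S$, $A$ or $H$.

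## 1 Introduction

A reinforcement learning (RL) agent learns to control an unknown MDP from the trajectories it generates. In PAC RL [2], it explores until it can recommend a policy that is $\epsilon$-optimal with probability $1-\delta$. The number of episodes it uses is its *sample complexity*. For tabular episodic MDPs, the worst-case rate is $\widetilde\Theta(SAH^3\log(1/\delta)/\epsilon^2)$ [4, 5].

Many MDPs are much easier than the worst case, and one would like a single algorithm that is nearly the best possible on each of them. Tirinzoni, Al-Marjani and Kaufmann [1] achieved this for deterministic transitions. Their lower bound is a minimum flow, and their algorithm EPRL matches it up to $H^2$ and logarithms. They left three questions open: stochastic transitions, the dependence on $H$, and non-Gaussian rewards.

Instance-dependent upper bounds for stochastic MDPs are known for MOCA [6], PEDEL [7], PRINCIPLE [8] and PERP [9]. A general lower bound, asymptotic in $\delta$, appears in [10]. Kone and Jamieson [11] obtain asymptotic optimality for exact identification of a unique optimal policy. At moderate confidence, a polynomial gap remains. The algorithms closest to the lower bound [7, 9] enumerate all policies and pay a union bound of order $SH\log A$.

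**Contributions.** We first show that this gap cannot be closed as posed (Theorem 1). An algorithm tuned to one MDP can verify a guessed policy by spot checks, about $S$ times faster than a general algorithm can learn it.

We therefore study the primal-dual form of the problem, in which the agent also returns a value function witnessing the quality of its policy. We show that its complexity is
$$\Phi(\mathcal M,\epsilon):=\min\Big\{|n| \;:\; n\text{ a flow},\ \ \sum_x p^\pi(x)\frac{\sigma(x)}{\sqrt{n(x)}}\le \Delta(\pi)+\epsilon\ \text{ for all }\pi\Big\}.\tag{1}$$
Here $x$ ranges over state-action-stage triplets, $p^\pi$ is the occupancy of $\pi$, and $\Delta(\pi)$ is its sub-optimality. The quantity $\sigma(x)$ is the standard deviation of the reward plus the next optimal value.

- Every certifying algorithm, even one tuned to $\mathcal M$, needs $\Omega(\Phi\log(1/\delta))$ episodes, up to a lower-order term (Theorem 2).
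- Our algorithm FlowCert needs $O(\Phi\,(\log(1/\delta)+\log^2(SAH/\epsilon)))$ episodes, up to a lower-order term. It runs in polynomial time (Theorem 4).
- Ordinary PAC algorithms that stop by per-triplet confidence sets, such as EPRL, already pay this price, apart from the cost of evaluating one optimal policy (Theorem 3).

This answers all three questions of [1] for certified PAC RL. To our knowledge, these are the first matching instance-wise bounds for general stochastic MDPs at moderate confidence.

## 2 Preliminaries

Let $\mathcal M$ be an episodic MDP with $S$ states, at most $A$ actions, horizon $H$ and initial state $s_1$. The available actions may depend on the state and stage. Let $\mathcal E$ be the set of triplets $x=(s,a,h)$, and let $N:=|\mathcal E|\le SAH$. At $x$, the agent receives a reward $R\in[0,1]$ with mean $r(x)$ and independently moves to $s'\sim P_x$. The joint law $\nu_x$ of $(R,s')$ is unknown. We write $\mathfrak M$ for the class of all such MDPs on $\mathcal E$.

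Policies are Markov and may be randomized. Let $p^\pi(x)$ be the probability that $\pi$ visits $x$, and write $\langle p,f\rangle:=\sum_xp(x)f(x)$, with $0/0=0\cdot\infty=0$. The return of $\pi$ is $V^\pi:=\langle p^\pi,r\rangle$.

A *value function* is any real family $V=(V_h(s))$ with $V_{H+1}=0$. We abbreviate $V_1:=V_1(s_1)$ and $P_xV:=\sum_{s'}P_x(s')V_{h+1}(s')$. The *slack* of $V$ is $g_V(x):=V_h(s)-r(x)-P_xV$. Telescoping gives
$$\langle p^\pi,g_V\rangle=V_1-V^\pi.\tag{2}$$
We call $V$ a *supersolution* if $g_V\ge0$. The optimal value function $V^\star$ is the smallest supersolution. We fix a deterministic policy $\pi^\star$ that is optimal at all states, and set
$$\Delta(\pi):=V_1^\star-V^\pi,\qquad \sigma^2(x):=\mathrm{Var}_{\nu_x}\big(R+V^\star_{h+1}(s')\big).$$

**Learning problem.** Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/16]$, $L:=\log(2SAH/\epsilon)$, and $C$ denotes a universal constant. An algorithm plays episodes adaptively and stops almost surely, after $\tau$ of them.

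**Definition 1.** An algorithm is *$(\epsilon,\delta)$-PAC* if, on every $\mathcal M\in\mathfrak M$, it returns $\hat\pi$ with $\Delta(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. It is *$(\epsilon,\delta)$-certifying* if, with the same probability, it returns a pair $(\hat\pi,\hat V)$ such that
$$g_{\hat V}\ge0\qquad\text{and}\qquad\hat V_1\le V^{\hat\pi}+\epsilon .$$

A certifying algorithm is PAC because $\hat V\ge V^\star$. Its output solves the linear program of the MDP [14] to duality gap $\epsilon$. Optimistic methods such as BPI-UCRL [12] already compute such a pair, and the condition $g_{\hat V}\ge0$ follows from the "strong optimism" of [13].

**Minimum flows.** A *flow* is a vector $n=t\,p^\pi$ with $t\ge0$, and its value is $|n|:=t$. Flows form a convex cone defined by linear conservation equations [14]. The expected visit counts of any algorithm with $\mathbb E[\tau]<\infty$ form a flow of value $\mathbb E[\tau]$. Following [1, 8], we write $\varphi^\star(c)$ for the least value of a flow that dominates $c$ on all reachable triplets.

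## 3 The Complexity of PAC RL in Stochastic MDPs

**Why certificates.** Without them, the guarantee of [1] has no stochastic analogue, even with unlimited computation.

**Theorem 1.** *Let $S\ge2$, $\epsilon\le1/16$ and $\Lambda:=\log(S/(\epsilon\delta))$. There is a set of triplets with $H=2$ and $A=S+1$ on which the following holds. For every $(\epsilon,\delta)$-PAC algorithm, there are an MDP $\mathcal M$ and another $(\epsilon,\delta)$-PAC algorithm, with stopping time $\tau'$, such that*
$$\mathbb E_{\mathcal M}[\tau]\ge\frac{S}{1024\,\epsilon^2},\qquad \mathbb E_{\mathcal M}[\tau']\le C\Big(\frac{\Lambda^3}{\epsilon^2}+S\Lambda\Big).$$
*The second bound persists if the last-stage mean rewards of $\mathcal M$ are moved by at most $4\epsilon$.*

Take $\delta=1/16$ and $\epsilon=S^{-c}$ for a large constant $c$. The ratio is then $\widetilde\Omega(S)$, even after allowing an additive $\mathrm{poly}(S,A,H)/\epsilon$ term.

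**From return gaps to slacks.** In a deterministic MDP, [1] assigns to $x$ the return gap $\overline\Delta(x)$, the least sub-optimality of a trajectory through $x$. Our complexity replaces this fixed gap by the slack of the best certificate. Let $\kappa\le SH$ be the largest number of triplets that one deterministic policy visits with positive probability.

**Proposition 1.**

1. *$\Phi=\min\varphi^\star(\sigma^2/g_V^2)$, where the minimum is over supersolutions with $V_1\le V_1^\star+\epsilon$.*
2. *For deterministic transitions, $\varphi^\star(c)\le\Phi\le H^2\varphi^\star(c)$ with $c:=\sigma^2/(\overline\Delta+\epsilon)^2$.*
3. *$\displaystyle\Phi\le\kappa\,\min_{\pi'}\max_{\pi\text{ deterministic}}\sum_x\frac{p^\pi(x)^2\sigma^2(x)}{p^{\pi'}(x)\,(\Delta(\pi)+\epsilon)^2}$.*
4. *$\Phi\le3SAH^3/\epsilon^2$.*

The two sides of item 2 correspond to the two ends of the $H^2$ gap in [1]. Item 3 is a variance-weighted form of the design used by PEDEL, with $\kappa$ in place of the logarithm of the number of policies. Item 4 is the minimax rate.

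**Lower bound.** The next result holds for each MDP separately and is not asymptotic.

**Theorem 2.** *For every $\mathcal M\in\mathfrak M$, every $(\epsilon,\delta)$-certifying algorithm satisfies*
$$\mathbb E_{\mathcal M}[\tau]\ge\Big(\frac{\Phi(\mathcal M,\epsilon)}{625}-\frac{NH}{\epsilon}\Big)\log\frac1\delta .$$

A similar bound applies to many algorithms that return only a policy. Call an algorithm *local* if, on stopping, it can name sets of laws $(\mathcal U_x)_{x\in\mathcal E}$ with two properties:

- On every MDP, with probability at least $1-\delta$, we have $\nu_x\in\mathcal U_x$ for all $x$.
- The policy $\hat\pi$ is $\epsilon$-optimal in every MDP of $\prod_x\mathcal U_x$.

This is how EPRL and BPI-UCRL are proved correct. Define $\Phi_{\rm diff}$ as in (1), with $|p^\pi-p^{\pi^\star}|$ in place of $p^\pi$. Define $\Phi_{\rm eval}$ as in (1), keeping only the constraint for $\pi=\pi^\star$.

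**Theorem 3.** *For every $\mathcal M\in\mathfrak M$, every local algorithm satisfies*
$$\mathbb E_{\mathcal M}[\tau]\ge\Big(\frac{\Phi_{\rm diff}}{4356}-\frac{NH^2}{\epsilon}\Big)\log\frac1\delta .$$
*Moreover, $\Phi\le4(\Phi_{\rm diff}+\Phi_{\rm eval})$. If some $\epsilon$-optimal policy shares no triplet with $\pi^\star$, then $\Phi\le9\,\Phi_{\rm diff}$.*

The last condition extends the assumption of two disjoint optimal trajectories, under which [1] matches its bounds. Theorems 2 and 3 remain true if the algorithm is told the support of every $\nu_x$.

## 4 FlowCert and Sampling with Fictitious Visits

Program (1) involves unknown transitions, variances and gaps. FlowCert first learns a rough model of the transitions. It then alternates between solving a version of (1) and refining its estimates of the variances and gaps. It repeats independent *attempts* until one returns.

Set $\alpha:=10^{-3}$, $\xi:=\alpha\epsilon/H$, $K:=\lceil\log_2(H/\epsilon)\rceil$ and $\epsilon_k:=2^{K-k}\epsilon$. Let $\iota:=C_0L$ for a large universal constant $C_0$, and let $T_0:=\lceil512NSH^2\iota^2/\xi\rceil$. The confidence parameters are $\ell_k:=\iota$ for $k<K$ and $\ell_K:=\log(18N/\delta)$.

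**Algorithm 1 (one attempt of FlowCert).**

1. While $\max_\pi\langle q^\pi,\beta\rangle>\xi/(2H)$, play a maximizer for one episode and update the model (3). Abandon the attempt if this takes more than $T_0$ episodes. Otherwise freeze the model.
2. Set $\gamma=\hat\sigma=0$. For $k=1,\dots,K$:
   - *Design.* Find a feasible point $(t,\rho,z)$ of (4), with $t$ an integer at most three times the optimum.
   - *Cover.* For $j=1,\dots,t$, let $\pi_j$ maximize $\sum_{x\in U_j}q^\pi(x)$, where $U_j:=\{x:\sum_{i<j}q^{\pi_i}(x)<z(x)\}$. Set $n:=\rho+\sum_jq^{\pi_j}$.
   - *Sample.* Play the policy with $q^\pi=n/(2t)$ for $\lceil32\ell_kt/\alpha^2\rceil$ episodes. Abandon the attempt if some $x$ with $n(x)\ge\alpha^2$ gets fewer than $m(x):=\lceil2\ell_kn(x)/\alpha^2\rceil+1$ visits.
   - *Estimate.* Compute (5) from these samples, and update $\gamma$ and $\hat\sigma$.
3. If $\overline V_1-\underline V_1\le\epsilon$, return $\overline V$ and the policy $\hat\pi$ that is greedy for $\underline Q$.

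**Conservative model.** Let $\hat P_x$ be the empirical transition law after $N_x$ visits to $x$. Define
$$\tilde P_x(s'):=\Big(\hat P_x(s')-\frac{2H\iota}{N_x}\Big)_+,\qquad\beta(x):=\min\Big\{1,\frac{4SH\iota}{N_x}\Big\},\tag{3}$$
with $\tilde P_x=0$ and $\beta(x)=1$ when $N_x=0$. We write $q^\pi$ for the occupancy under the sub-stochastic kernel $\tilde P$. A *model flow* of value $t$ is a vector $t\,q^\pi$.

**Sampling rule.** The vector $\hat\sigma$ estimates $\sigma$, and $\langle q^\pi,\gamma\rangle$ is a proxy for $\Delta(\pi)$. For a vector $y$, let $f(y):=\hat\sigma/\sqrt y+H/y$, coordinate by coordinate. Phase $k$ minimizes $t$ over model flows $\rho$ of value $t$ and vectors $z\ge1$, subject to
$$\sum_xz(x)\le\xi t,\qquad\langle q^\pi,f(\rho+z)\rangle\le\langle q^\pi,\gamma\rangle+\epsilon_k\quad\text{for all }\pi.\tag{4}$$

The entries of $z$ are *fictitious visits*, which may be placed anywhere. They compensate for rare transitions missing from the model and keep the program convex. The covering step applies the max-coverage rule of [1] inside the model. It supplies these visits except on a set that every policy is unlikely to reach.

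**Estimation rule.** Suppose $n(x)\ge\alpha^2$. Let $\hat\mu_V(x)$ and $\hat v_V^2(x)$ be the sample mean and unbiased sample variance of $R+V_{h+1}(s')$ over the first $m(x)$ visits of the phase. Let $B_V:=\alpha\hat v_V/\sqrt n+2\alpha^2H/n$. By backward induction, set
$$\begin{aligned}\overline Q(x)&:=\min\{H-h+1,\ \hat\mu_{\overline V}(x)+B_{\overline V}(x)\},&\overline V_h(s)&:=\max_a\overline Q(s,a,h),\\ \underline Q(x)&:=\max\{0,\ \hat\mu_{\underline V}(x)-B_{\underline V}(x)\},&\underline V_h(s)&:=\max_a\underline Q(s,a,h).\end{aligned}\tag{5}$$
If $n(x)<\alpha^2$, use $\overline Q(x)=H-h+1$, $\underline Q(x)=0$ and $\hat v_{\overline V}(x)=0$. The updates are $\gamma(x)\leftarrow\overline V_h(s)-\overline Q(x)$ and $\hat\sigma\leftarrow\hat v_{\overline V}$.

**Comparison with other design-based algorithms.** The designs of [7, 9] maximize a convex quadratic function of the occupancy, which they do by enumeration. The constraints in (4) are linear in the occupancy, so a single dynamic program checks all of them.

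## 5 Theoretical Guarantees

**Theorem 4.** *FlowCert is $(\epsilon,\delta)$-certifying. Its expected running time is polynomial in $S,A,H,1/\epsilon$ and $\log(1/\delta)$. On every $\mathcal M\in\mathfrak M$,*
$$\mathbb E_{\mathcal M}[\tau]\le C\Big(\Phi(\mathcal M,\epsilon)+\frac{SAH^2}{\epsilon}\Big)\Big(\log\frac1\delta+L^2\Big)+\frac{C\,S^2AH^4L^2}{\epsilon}.$$

Let $\mathrm{OPT}(\mathcal M,\epsilon,\delta)$ be the infimum of $\mathbb E_{\mathcal M}[\tau]$ over all certifying algorithms. Theorems 2 and 4 give our main conclusion.

**Corollary 1.** *On every $\mathcal M\in\mathfrak M$, FlowCert satisfies*
$$\mathbb E_{\mathcal M}[\tau]\le C\Big(1+\frac{L^2}{\log(1/\delta)}\Big)\mathrm{OPT}(\mathcal M,\epsilon,\delta)+C\,\frac{SAH^2\log(1/\delta)+S^2AH^4L^2}{\epsilon}.$$

No assumption is made on reachability or on uniqueness of the optimal policy. The ratio is a universal constant once $\log(1/\delta)\ge L^2$.

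**Remark 1.** Since $n(x)\le|n|$, we have $\Phi\ge\langle p^{\pi^\star},\sigma\rangle^2/\epsilon^2$. The additive term is thus of lower order as $\epsilon\to0$ whenever the total reward of $\pi^\star$ is random. Some term of this kind is unavoidable (Appendix C.5).

**Remark 2.** By Proposition 1, FlowCert is minimax optimal up to logarithms for $\epsilon\le1/(SH)$.

**Proof sketch.** The full proof is in Appendix D. Correctness depends only on the last phase, and it needs a union bound over triplets rather than over policies.

For the sample complexity, we prove an invariant about *all* policies. After phase $k$, the vector $\gamma$ gives each $\Delta(\pi)$ up to a constant factor and an error $\epsilon_k$. The squared error of $\hat\sigma$ along $\pi$ is $O(H(\Delta(\pi)+\epsilon_k))$. The variance estimates may therefore be poor along a bad policy, but its large gap absorbs the error. It follows that a constant multiple of the optimal flow in (1) yields a feasible point of (4), and that any feasible point restores the invariant.

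## 6 Discussion

We characterized the instance-dependent complexity of certified PAC RL and attained it in polynomial time. We close with the limits of this result.

**The cost of a certificate.** Certification is harder than identification. It costs about $\Phi_{\rm eval}$ even when the best policy is obvious, and for very small $\delta$ the PAC bounds of [7, 9] can be below ours. We do not characterize the moderate-confidence complexity of unrestricted PAC algorithms. Theorem 1 shows that no single algorithm could attain it.

**Improving the bounds.** We do not know whether the term $S^2AH^4/\epsilon$ can be reduced to $SAH^2/\epsilon$. The constants were chosen to simplify the proofs, and we have run no experiments.

## Appendix A. Additional Related Work

**Certificates.** Dann et al. [3] introduced numerical certificates of policy quality and proved worst-case bounds. Our certificate is a full dual solution. In Lipschitz optimization, error certificates likewise lead to nearly matching instance-dependent bounds [22]. Variance- and gap-dependent upper bounds with a generative model appear in [23].

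**Moderate confidence.** The limits of asymptotic lower bounds in bandits are studied in [18, 19], and [20] replaces union bounds by Gaussian widths. The spot checks in Theorem 1 use Levin's work-investment strategy [21]. A related subsampling test appears in [18].

**Tools.** Our conservative model draws on the multiplicative transition estimates of [17] and the $1/n$ bonuses of [4]. Lemma 1 is the classical Kiefer–Wolfowitz argument. Lemma 2 is a form of the total-variance argument of [24].

## Appendix B. Flows and Variances

For a value function $V$, let $d_V^2(x):=\mathrm{Var}_{P_x}(V_{h+1}-V^\star_{h+1})$.

**Lemma 1.** *For any kernel, possibly sub-stochastic, there is an occupancy $w$ such that $\langle p^\pi,1/w\rangle\le N$ for all $\pi$.*

*Proof.* Let $w$ maximize $\sum_x\log w(x)$ over the convex compact set of occupancies, where the sum is over reachable triplets. First-order optimality gives $\sum_x(p^\pi(x)-w(x))/w(x)\le0$. ∎

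**Lemma 2.** *If a value function $D$ takes values in $[0,H]$, then*
$$\sum_xp^\pi(x)\,\mathrm{Var}_{P_x}(D_{h+1})\le2H\sum_xp^\pi(x)\,\big(D_h(s)-P_xD\big)_+ .$$
*In particular, $\langle p^\pi,\sigma^2\rangle\le3H^2$, and every supersolution $V\le H$ satisfies*
$$\langle p^\pi,d_V^2\rangle\le2H(V_1-V^\pi).\tag{6}$$

*Proof.* Flow conservation gives $\sum_xp^\pi(x)P_x(D^2)\le\sum_xp^\pi(x)D_h(s)^2$. The left side is thus at most $\sum_xp^\pi(x)\big(D_h(s)^2-(P_xD)^2\big)$. Factoring the difference of squares proves the inequality.

For $D=V^\star$, the increments are nonnegative and their weighted sum is $V_1^\star\le H$. The reward variances add at most $H/4$. For $D=V-V^\star$, the increment is $g_V-g_{V^\star}\le g_V$, and (2) gives (6). ∎

**Proof of Proposition 1.** The constraints of (1) are linear in $p^\pi$, so it suffices to check deterministic policies.

1. If $n\ge\sigma^2/g_V^2$, then $\sigma/\sqrt n\le g_V$, and $n$ is feasible by (2). Conversely, let $n$ be feasible. Let $V$ be the optimal value function after adding $\sigma/\sqrt n$ to the reward of each reachable triplet. Then $g_V\ge\sigma/\sqrt n$ on these triplets, and $V_1\le V^\star_1+\epsilon$.
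2. The constraint for the best trajectory through $x$ forces $n(x)\ge c(x)$. If $n\ge H^2c$, each of the $H$ triplets visited by $\pi$ contributes at most $(\Delta(\pi)+\epsilon)/H$.
3. Take $n=t\,p^{\pi'}$ and apply Cauchy–Schwarz over the at most $\kappa$ triplets visited by $\pi$.
4. For $n=tw$, Cauchy–Schwarz and Lemmas 1 and 2 give $\langle p^\pi,\sigma/\sqrt n\rangle^2\le3H^2N/t$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 1

At stage 1 the actions are $0,\dots,S$, and at stage 2 they are $\pm1$. For $\zeta\in\{\pm1\}^S$, define $\mathcal M_\zeta$ as follows.

- Action $0$ pays $1$ and leads to a uniformly random state.
- Action $j\ge1$ pays $0$ and leads to state $j$.
- At stage 2, action $a$ in state $j$ pays a Bernoulli reward of mean $\frac12+4\epsilon a\zeta_j$.

The optimal policy $\pi_\zeta$ plays $0$ and then $\zeta_j$.

**Learning is slow.** Let $e_j$ be the probability that $\hat\pi$ assigns to $-\zeta_j$ in state $j$. Then $\Delta(\hat\pi)\ge8\epsilon\sum_je_j/S$. Hence a PAC algorithm has $\mathbb E_\zeta[\sum_je_j/S]\le1/8+\delta\le1/4$.

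Let $\zeta^j$ be $\zeta$ with coordinate $j$ flipped. The expectations of $e_j$ under $\zeta$ and $\zeta^j$ sum to at least $1-\mathrm{TV}(\mathbb P_\zeta,\mathbb P_{\zeta^j})$. This distance therefore averages at least $1/2$ over $\zeta$ and $j$.

Each visit to state $j$ adds at most $512\epsilon^2$ to $\mathrm{KL}(\mathbb P_\zeta,\mathbb P_{\zeta^j})$. By the inequalities of Pinsker and Jensen, $1/4\le256\epsilon^2\,\mathrm{avg}_\zeta\,\mathbb E_\zeta[\tau]/S$. So some $\mathcal M_\zeta$ satisfies the first bound.

**Verifying is fast.** Fix this $\zeta$ and let $J:=\lceil\log_2(2/\epsilon)\rceil$. Run the following test.

1. Estimate $V^{\pi_\zeta}$ and the mean reward of each first action $j\ge1$ to within $0.1$. Reject unless the former estimate is at least $1.4$ and all the others are at most $0.1$.
2. For each $u\in\{2^{-1},\dots,2^{-J}\}$, draw $\lceil4J\Lambda u/\epsilon\rceil$ states by playing action $0$. For each drawn state $j$, use first action $j$ to estimate both of its mean rewards to within $u/4$. Reject if this action ever fails to reach $j$, or if the estimate for $-\zeta_j$ exceeds that for $\zeta_j$ by more than $u/2$.

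If the test accepts, return $\pi_\zeta$. Otherwise run FlowCert with confidence $\delta/2$.

An estimate of accuracy $a$ uses $C\Lambda/a^2$ episodes. By Hoeffding's inequality, for $C$ large, all estimates are accurate with probability at least $1-e^{-4\Lambda}$ in any MDP. Summing over $u$, the test costs $O(S\Lambda+\Lambda^3/\epsilon^2)$ episodes.

Consider any MDP in which $\Delta(\pi_\zeta)>\epsilon$, and suppose the estimates are accurate. If step 1 passes, then $V^{\pi_\zeta}\ge1.3$, while policies starting with $j\ge1$ earn at most $1.2$. So action $0$ is optimal. Let $Z$ be the positive part of the advantage of $-\zeta_j$ over $\zeta_j$ at a state drawn by action $0$. Then $\mathbb E[Z]>\epsilon$.

Since $Z\le\epsilon/2+\sum_uu\,\mathbf 1\{Z>u\}$, some $u$ has $\mathbb P(Z>u)\ge\epsilon/(2Ju)$. Step 2 draws such a state, and rejects, except with probability $e^{-2\Lambda}$. The algorithm is therefore $(\epsilon,\delta)$-PAC.

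On $\mathcal M_\zeta$ and its stated perturbations, accurate estimates lead to acceptance. The fallback then adds $O(1)$ expected episodes, by Theorem 4 and item 4 of Proposition 1. ∎

### C.2 Local perturbations

Fix $\mathcal M$ and an algorithm with $\mathbb E_{\mathcal M}[\tau]<\infty$. Let $n^\circ$ be its expected visit counts, and let $\ell:=\log(1/\delta)$. Let $n\ge n^\circ/\ell$ be a flow that is positive on reachable triplets. Define
$$\lambda(x):=\min\Big\{\frac1{2H},\frac1{4\sigma(x)\sqrt{n(x)}}\Big\},\qquad b:=\lambda\sigma^2,$$
with $\lambda(x)=0$ if $x$ is unreachable or $\sigma(x)=0$.

Obtain $\nu_x^\pm$ from $\nu_x$ by multiplying the reward law by $1\pm\lambda(R-r(x))$ and the transition law by $1\pm\lambda(V^\star_{h+1}(s')-P_xV^\star)$. These densities lie in $[1/2,3/2]$, so supports and independence are preserved. Let $\mathcal M_x^\pm$ be $\mathcal M$ with this single change.

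**Lemma 3.** *At every reachable $x$:*

- *(a) $\mathrm{KL}(\nu_x,\nu_x^\pm)\le\lambda^2\sigma^2\le1/(16n)$.*
- *(b) The change moves $r(x)+P_xV$ by $\pm\lambda\big(\sigma^2+\mathrm{Cov}_{P_x}(V^\star_{h+1},V_{h+1}-V^\star_{h+1})\big)$.*
- *(c) An event determined at time $\tau$ that has probability at most $\delta$ in $\mathcal M_x^+$ or in $\mathcal M_x^-$ has probability at most $5/16$ in $\mathcal M$.*
- *(d) $\sigma/\sqrt n\le4b+H/n$.*

*Proof.* Part (a) follows from $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Part (b) is a direct computation.

For (c), let $p$ and $p'\le\delta$ be the two probabilities. The change-of-distribution inequality ([15, Lemma 1], used for MDPs in [1, 5]) states that
$$n^\circ(x)\,\mathrm{KL}(\nu_x,\nu_x^\pm)\ge\mathrm{kl}(p,p'),$$
where $\mathrm{kl}$ is the binary relative entropy. The left side is at most $\ell/16$, and the right side is at least $p\ell-\log2$. Since $\ell\ge4\log2$, we get $p\le5/16$.

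For (d), either $4b=\sigma/\sqrt n$, or $\sigma\le H/(2\sqrt n)$. ∎

### C.3 Proof of Theorem 2

Take $n:=n^\circ/\ell+(NH/\epsilon)w$, with $w$ from Lemma 1. Then $\langle p^\pi,H/n\rangle\le\epsilon$ for all $\pi$.

Replacing $\hat V_h$ by $\min\{\hat V_h,H-h+1\}$ preserves validity of the certificate in every MDP, so we may assume $\hat V\le H$. Using the parameters of $\mathcal M$, define the random vector
$$\Gamma:=g_{\hat V}+\frac{d_{\hat V}^2}{4H}.$$
Let $E$ be the event that the output is valid for $\mathcal M$. On $E$, equations (2) and (6) give
$$\langle p^\pi,\Gamma\rangle\le\tfrac32(\hat V_1-V^\pi)\le\tfrac32(\Delta(\pi)+\epsilon).\tag{7}$$

If $\hat V$ is a supersolution of $\mathcal M_x^+$, then Lemma 3(b) gives, at $x$,
$$g_{\hat V}\ge\lambda(\sigma^2-\sigma d_{\hat V})\ge\frac\lambda2(\sigma^2-d_{\hat V}^2),$$
and hence $\Gamma(x)\ge b(x)/2$. The event $\{\Gamma(x)<b(x)/2\}$ thus has probability at most $\delta$ in $\mathcal M_x^+$. By Lemma 3(c),
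$$\mathbb E_{\mathcal M}[\Gamma(x)\mathbf 1_E]\ge\Big(1-\frac5{16}-\delta\Big)\frac{b(x)}2\ge\frac{b(x)}4 .$$

Taking expectations in (7) yields $\langle p^\pi,b\rangle\le6(\Delta(\pi)+\epsilon)$. By Lemma 3(d), $\langle p^\pi,\sigma/\sqrt n\rangle\le25(\Delta(\pi)+\epsilon)$. So $625n$ is feasible in (1), and $\Phi\le625(\mathbb E[\tau]/\ell+NH/\epsilon)$. ∎

### C.4 Proof of Theorem 3

Take $n:=n^\circ/\ell+(NH^2/\epsilon)w$. For $\zeta\in\{-1,0,1\}^{\mathcal E}$, let $\mathcal M^\zeta$ use $\nu_x^-$, $\nu_x$ or $\nu_x^+$ at each $x$, according to $\zeta(x)$. Write $V^\pi_\zeta$ for the return of $\pi$ in this MDP. We first show that
$$\big|V^\pi_\zeta-V^\pi-\langle p^\pi,\zeta b\rangle\big|\le\tfrac12(\Delta(\pi)+\epsilon).\tag{8}$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of a trajectory $(x_1,\dots,x_H)$ of $\pi$ in $\mathcal M$ and $\mathcal M^\zeta$. Let $Y:=\sum_h(g_{V^\star}-\zeta b)(x_h)$. By Lemma 3(b) and (2),
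$$\mathbb E'[Y]=V_1^\star-V^\pi_\zeta,\qquad\mathbb E[Y]=\Delta(\pi)-\langle p^\pi,\zeta b\rangle.$$
So the left side of (8) is $|\mathbb E'[Y]-\mathbb E[Y]|$. Moreover,
$$\sum(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2\le\mathrm{KL}(\mathbb P,\mathbb P')\le\langle p^\pi,\lambda^2\sigma^2\rangle\le\theta:=\frac{\epsilon}{16H^2}.$$
Since $\sigma\le H/2$, we have $|Y|\le2H^2$ and
$$\mathbb E[Y^2]\le2H^2\Delta(\pi)+2H\langle p^\pi,b^2\rangle\le2H^2\Delta(\pi)+H^3\theta/2.$$
Write $\mathbb P'-\mathbb P=2\sqrt{\mathbb P}(\sqrt{\mathbb P'}-\sqrt{\mathbb P})+(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2$. Cauchy–Schwarz gives
$$|\mathbb E'[Y]-\mathbb E[Y]|\le2\sqrt{\theta\,\mathbb E[Y^2]}+2H^2\theta\le\tfrac12\Delta(\pi)+8H^2\theta,$$
which is (8).

Let $E$ be the event that $\nu_x\in\mathcal U_x$ for all $x$. Let $I$ be the random set of triplets with both $\nu_x^\pm\in\mathcal U_x$. By Lemma 3(c), each reachable $x$ has $\mathbb P_{\mathcal M}(E,\ x\in I)\ge1-10/16-\delta\ge1/4$.

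On $E$, the policy $\hat\pi$ is $\epsilon$-optimal in $\mathcal M^\zeta$ for every $\zeta$ supported on $I$. Choose $\zeta=\mathrm{sign}(p^\pi-p^{\hat\pi})\mathbf 1_I$, and apply (8) to $\pi$ and $\hat\pi$. This gives
$$\langle|p^\pi-p^{\hat\pi}|,b\mathbf 1_I\rangle\le\tfrac32\Delta(\pi)+2\epsilon .$$
Add the same inequality for $\pi^\star$, use the triangle inequality, and take expectations on $E$. We obtain $\langle|p^\pi-p^{\pi^\star}|,b\rangle\le16(\Delta(\pi)+\epsilon)$. By Lemma 3(d), the flow $66^2n=4356n$ is feasible for $\Phi_{\rm diff}$. This proves the lower bound.

Finally, let $n_1$ and $n_2$ attain $\Phi_{\rm diff}$ and $\Phi_{\rm eval}$. Since $p^\pi\le|p^\pi-p^{\pi^\star}|+p^{\pi^\star}$, the flow $4(n_1+n_2)$ is feasible in (1). If an $\epsilon$-optimal policy is disjoint from $\pi^\star$, its constraint gives $\langle p^{\pi^\star},\sigma/\sqrt{n_1}\rangle\le2\epsilon$. Then $9n_1$ is feasible. ∎

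### C.5 An additive term is necessary

Let $H=1$ and $\epsilon\le1/4$. In $\mathcal M_0$, all actions pay Bernoulli rewards of mean $1-2\epsilon$. In $\mathcal M_j$, action $j$ always pays $1$ instead.

An algorithm tuned to $\mathcal M_j$ plays action $j$ for $\lceil\log(2/\delta)/\epsilon\rceil$ episodes. It returns $j$ with $\hat V=1$ if it sees only ones, and otherwise runs FlowCert with confidence $\delta/2$. Thus $\mathrm{OPT}(\mathcal M_j,\epsilon,\delta)=O(\log(1/\delta)/\epsilon)$.

Now take any PAC algorithm, and let $T:=4\max_{j\ge1}\mathbb E_j[\tau]$. Let $E_j$ be the event that, by time $T$, it has returned $j$ as its most likely action or has played $j$ at least $\lceil1/\epsilon\rceil$ times. At most two actions can each receive probability $1/2$, and we count only such actions as returned. Then $\mathbb P_j(E_j)\ge1/2$.

Until $E_j$ is decided, the likelihood ratio of $\mathcal M_j$ to $\mathcal M_0$ is at most $(1-2\epsilon)^{-\lceil1/\epsilon\rceil}\le e^5$. Hence $A/(2e^5)\le\sum_j\mathbb P_0(E_j)\le\epsilon T+2$. For large $A$, this gives $T=\Omega(A/\epsilon)$.

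## Appendix D. Sample Complexity Bounds (Proof of Theorem 4)

Let $t_{\max}:=4NH^3/(\alpha\epsilon^2)$. Choose $C_0$ large enough that
$$1+\log T_0\le\iota,\qquad(2NST_0+9NK)e^{-\iota}\le1/t_{\max}.\tag{9}$$
In step 1 and in each phase, we regard the outcomes at each triplet as read from a fresh i.i.d. sequence, independent across triplets. Concentration events refer to these sequences, whether or not the attempt reads enough of them.

### D.1 The conservative model

Let $\mathcal G_0$ be the event that, for all $x$, all $s'$ and all sample sizes $1\le N_x\le T_0$,
$$|\hat P_x(s')-P_x(s')|\le\frac{P_x(s')}{2H}+\frac{2H\iota}{N_x}.$$
By Bernstein's inequality and AM–GM, $\mathbb P(\mathcal G_0^c)\le2NST_0e^{-\iota}$.

**Lemma 4.** *The probability that $\mathcal G_0$ holds and step 1 abandons is at most $1/16$. If $\mathcal G_0$ holds and step 1 ends, then for all $\pi$,*
$$q^\pi\le2p^\pi,\qquad\sum_x\big(p^\pi(x)-2q^\pi(x)\big)_+\le\xi .\tag{10}$$
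*In particular, every $F:\mathcal E\to[0,H]$ satisfies*
$$\langle p^\pi,F\rangle\le2\langle q^\pi,F\rangle+\alpha\epsilon.\tag{11}$$

*Proof.* On $\mathcal G_0$ we have $\tilde P\le(1+\frac1{2H})P$ at all times, so $q^\pi\le2p^\pi$.

Let $P':=(1-\frac1{2H})P$. Its occupancy $p'$ under $\pi$ is at least $p^\pi/2$. On $\mathcal G_0$, we also have $\sum_{s'}(P'_x(s')-\tilde P_x(s'))_+\le\beta(x)$. Let $e_h$ be the sum of $(p'-q^\pi)_+$ over stage $h$. The identity $p'P'-q^\pi\tilde P=(p'-q^\pi)P'+q^\pi(P'-\tilde P)$ gives
$$e_{h+1}\le e_h+\sum_{x\text{ at stage }h}q^\pi(x)\beta(x),\qquad e_1=0.$$
When step 1 ends, every $e_h$ is therefore at most $\xi/(2H)$. This proves (10), and (11) follows.

On every run, the sum of the current values of $\beta$ over all visits in step 1 is at most
$$N\big(1+4SH\iota(1+\log T_0)\big)\le8NSH\iota^2.$$
So the expected sum of $\langle p^\pi,\beta\rangle$ over the played policies obeys the same bound. If $\mathcal G_0$ holds and the step abandons, that sum is at least $T_0\xi/(4H)$. Markov's inequality gives the first claim. ∎

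### D.2 The design

Let $(\mathrm I_k)$ be the following statement about $\gamma$ and $\hat\sigma$ after phase $k$: for all $\pi$,
$$\tfrac12(\Delta(\pi)-\epsilon_k)\le\langle p^\pi,\gamma\rangle\le\Delta(\pi)+\epsilon_k,\qquad\langle p^\pi,(\hat\sigma-\sigma)^2\rangle\le5H(\Delta(\pi)+\epsilon_k).$$
Statement $(\mathrm I_0)$ holds by Lemma 2, since $\epsilon_0\ge H$. The vectors $\gamma$ and $\hat\sigma$ always take values in $[0,H]$. Below we write $\Delta$ for $\Delta(\pi)$.

**Lemma 5.** *The optimum of (4) is always at most $t_{\max}$. Under (10) and $(\mathrm I_{k-1})$, it is at most $10^4(2\Phi+N/\xi)$.*

*Proof.* Let $w$ be given by Lemma 1 for the kernel $\tilde P$. Take $\rho=t_{\max}w$ and $z=1$. By Cauchy–Schwarz,
$$\langle q^\pi,f(\rho)\rangle\le H\sqrt{HN/t_{\max}}+HN/t_{\max}\le\epsilon,$$
so this point is feasible.

For the second claim, let $n^\star=\Phi\,p^{\pi'}$ attain (1). Set
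$$\rho:=10^4\big(2\Phi\,q^{\pi'}+(N/\xi)w\big),\qquad z:=1+10^4\,\Phi\,(p^{\pi'}-2q^{\pi'})_+ .$$
By (10), $\sum_xz(x)\le\xi|\rho|$. The vector $y:=\rho+z$ satisfies $y\ge10^4n^\star$ and $\langle q^\pi,H/y\rangle\le10^{-4}\alpha\epsilon$. By AM–GM,
$$f(y)\le\frac{\sigma}{100\sqrt{n^\star}}+\frac{(\hat\sigma-\sigma)^2}{100H}+\frac{101H}{y}.$$
Using $q^\pi\le2p^\pi$ and $\epsilon_{k-1}=2\epsilon_k$, we get $\langle q^\pi,f(y)\rangle\le0.23(\Delta+\epsilon_k)$. On the other hand, (11) gives
$$\langle q^\pi,\gamma\rangle+\epsilon_k\ge\tfrac12\big(\tfrac12\Delta-\epsilon_k-\alpha\epsilon\big)+\epsilon_k\ge\tfrac14(\Delta+\epsilon_k).$$
The point is therefore feasible. ∎

**Lemma 6.** *Under (10) and $(\mathrm I_{k-1})$, the vector $F:=\min\{H,\alpha f(n)\}$ of phase $k$ satisfies $\langle p^\pi,F\rangle\le15\alpha(\Delta+\epsilon_k)$ for all $\pi$.*

*Proof.* Let $U:=U_{t+1}$, which is contained in every $U_j$. A triplet accumulates at most $z(x)+1\le2z(x)$ while it is uncovered. By the greedy choice,
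$$t\sum_{x\in U}q^\pi(x)\le\sum_{j=1}^t\sum_{x\in U_j}q^{\pi_j}(x)\le2\sum_xz(x)\le2\xi t .$$
Outside $U$ we have $n\ge\rho+z$. Thus (4) gives $\langle q^\pi,F\rangle\le\alpha(\langle q^\pi,\gamma\rangle+\epsilon_k+2\epsilon)$. By (10) and (11),
$$\langle p^\pi,F\rangle\le\alpha\big(4\langle p^\pi,\gamma\rangle+7\epsilon_k\big)\le15\alpha(\Delta+\epsilon_k).\qquad∎$$

### D.3 Estimation

Consider $m\ge2$ i.i.d. variables in $[0,H]$ with mean $\mu$ and standard deviation $v$. Bernstein's inequality and [16, Theorem 10] give, with probability at least $1-4e^{-\ell}$,
$$|\hat\mu-\mu|\le v\sqrt{2\ell/m}+H\ell/m,\qquad|\hat v-v|\le H\sqrt{2\ell/(m-1)}.$$

In phase $k$, the sample sizes are fixed in advance. The functions $\overline V_{h+1}$ and $\underline V_{h+1}$ depend only on the sequences of later stages. We may therefore apply these bounds conditionally at every $x$ with $n(x)\ge\alpha^2$, for both $V\in\{\overline V,\underline V\}$. Call the resulting event $\mathcal G_k$. Whatever happened before the phase, it fails with probability at most $8Ne^{-\ell_k}$.

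Let $v_V(x)$ be the standard deviation of $R+V_{h+1}(s')$, so that $|v_V-\sigma|\le d_V$. Since $2\ell_k/(m-1)\le\alpha^2/n$, on $\mathcal G_k$ we have
$$|\hat v_V-v_V|\le\frac{\alpha H}{\sqrt n},\qquad|\hat\mu_V-r-PV|\le B_V\le\frac{\alpha v_V}{\sqrt n}+\frac{3\alpha^2H}{n}.\tag{12}$$

Define the errors $\overline e:=\overline Q-r-P\overline V$ and $\underline e:=r+P\underline V-\underline Q$. On $\mathcal G_k$, both lie in $[0,H]$ at every triplet. Consequently,
$$\overline V\text{ is a supersolution},\qquad\underline V\le V^\star,\qquad\underline V_1\le V^{\hat\pi},\tag{13}$$
where the last two claims follow by backward induction.

**Lemma 7.** *Assume (10), $(\mathrm I_{k-1})$ and $\mathcal G_k$, and suppose phase $k$ completes. Then $\overline V_1-\underline V_1\le\epsilon_k/4$ and $(\mathrm I_k)$ holds.*

*Proof.* Here $\hat\sigma$ denotes the estimate from before the phase. Define $u:=3F+\alpha(\hat\sigma-\sigma)^2/H$. By Lemma 6 and $(\mathrm I_{k-1})$,
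$$\langle p^\pi,u\rangle\le55\alpha(\Delta+\epsilon_k)\le\tfrac1{16}(\Delta+\epsilon_k).$$
In (12), use $v_V\le\hat\sigma+|\hat\sigma-\sigma|+d_V$ and the inequality $2a/\sqrt n\le a^2/H+H/n$. This gives
$$2B_V\le3\alpha f(n)+\alpha\big((\hat\sigma-\sigma)^2+d_V^2\big)/H.$$
If instead $n(x)<\alpha^2$, then $F(x)=H$. So at every triplet,
$$\overline e\le u+\alpha d_{\overline V}^2/H,\qquad\underline e\le u+\alpha d_{\underline V}^2/H .\tag{14}$$

*Upper value.* Let $G:=\overline V_1-V_1^\star\ge0$. By (6) and (14),
$$\langle p^\pi,\overline e\rangle\le\tfrac1{16}(\Delta+\epsilon_k)+2\alpha(\Delta+G).$$
For the policy greedy for $\overline Q$, the left side equals $\Delta+G$ by (2). Hence $G\le\epsilon_k/8$. It follows that $\langle p^\pi,\overline e\rangle\le(\Delta+\epsilon_k)/8$ for every $\pi$.

*Lower value.* Let $D:=V^\star-\underline V$, which takes values in $[0,H]$. On the triplets of $\pi^\star$, we have $D_h(s)-P_xD\le\underline e(x)$. Telescoping and Lemma 2 give
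$$D_1\le\langle p^{\pi^\star},\underline e\rangle,\qquad\langle p^{\pi^\star},d^2_{\underline V}\rangle\le2H\langle p^{\pi^\star},\underline e\rangle.$$
By (14), $(1-2\alpha)\langle p^{\pi^\star},\underline e\rangle\le\epsilon_k/16$. So $D_1\le\epsilon_k/8$, which proves the first claim.

*New gaps.* The updated vector is $\gamma'=g_{\overline V}-\overline e$. Therefore
$$\langle p^\pi,\gamma'\rangle=\Delta+G-\langle p^\pi,\overline e\rangle\in\big[\tfrac78\Delta-\tfrac18\epsilon_k,\ \Delta+\tfrac18\epsilon_k\big].$$

*New variances.* At every triplet, the updated vector satisfies $|\hat\sigma'-\sigma|\le d_{\overline V}+\min\{H,\alpha H/\sqrt n\}$. Hence $(\hat\sigma'-\sigma)^2\le2d_{\overline V}^2+2HF$. By (6) and Lemma 6,
$$\langle p^\pi,(\hat\sigma'-\sigma)^2\rangle\le4H(\Delta+G)+30\alpha H(\Delta+\epsilon_k)\le5H(\Delta+\epsilon_k).\qquad∎$$

### D.4 Conclusion

**An attempt returns with probability at least $1/2$.** Under (10), the number of visits to $x$ in phase $k$ is binomial with mean at least $8\ell_kn(x)/\alpha^2$. When $n(x)\ge\alpha^2$, this mean is at least $\max\{8\ell_k,2m(x)\}$. By the Chernoff bound, the phase abandons with probability at most $Ne^{-\ell_k}$.

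If $\mathcal G_0,\dots,\mathcal G_K$ hold and nothing is abandoned, Lemma 7 and induction show that the attempt returns. By Lemma 4 and (9), it fails to return with probability at most $1/16+1/t_{\max}+\delta/2\le1/2$. The expected number of attempts is thus at most two.

**Correctness.** By (13), a returned pair is valid whenever $\mathcal G_K$ holds. Each attempt therefore returns an invalid pair with probability at most $\delta/2$. The total error probability is at most $\delta$.

**Sample complexity.** Let $t_k$ be the value of $t$ in phase $k$, or $0$ if that phase is not reached. On $\mathcal G_0\cap\dots\cap\mathcal G_{k-1}$, Lemmas 5 and 7 give $t_k\le C(\Phi+NH/\epsilon)$. The complement has probability at most $1/t_{\max}$, and $t_k\le3t_{\max}$ always. Hence $\mathbb E[t_k]\le C(\Phi+NH/\epsilon)$. By Wald's identity,
$$\mathbb E[\tau]\le2T_0+C\Big(\Phi+\frac{NH}\epsilon\Big)\sum_{k=1}^K\ell_k .$$
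Since $\sum_k\ell_k\le C(L^2+\log(1/\delta))$ and $T_0\le CNSH^3L^2/\epsilon$, the stated bound follows.

**Running time.** By dynamic programming, the policy constraints in (4) hold if and only if there is a value function $W$ with
$$W_1\le\epsilon_k,\qquad W_h(s)\ge f(\rho+z)(x)-\gamma(x)+\tilde P_xW\quad\text{for all }x.$$
Replace each coordinate of $f$ by its linear interpolant at $1,2,4,\dots,2^{J}$, extended as a constant, where $J=\lceil\log_2(4t_{\max})\rceil$. This function is convex and dominates $f$. For $1\le y\le2t_{\max}$, its value at $2y$ is at most $f(y)$.

We obtain a linear program with $O(NL)$ constraints. Its solutions are feasible for (4), and twice an optimal point of (4) is feasible for it. Scaling its solution up to an integer value of $t$ preserves feasibility and stays within a factor three of the optimum.

An attempt solves $K$ such linear programs and $O(T_0+Kt_{\max})$ dynamic programs. All other operations take polynomial time. ∎
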